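# A Generalized SVD in Subquadratic Time for Sparse Pairs with Small Separators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the sparse matrices $A$ and $B$ have no common null vector and that a nested dissection of their $n$ columns is given, with separators of size at most $w$. We compute a thin generalized singular value decomposition, in product form and with backward error $\varepsilon$, in an expected $w^{\omega-1}$ bit operations per row. Here $\omega\le 3$ is any number exceeding the exponent of matrix multiplication, and we omit factors polylogarithmic in the dimensions, in $1/\varepsilon$, and in the condition number of the stacked matrix. With $O(n)$ rows, the cost is $n^{1.69}$ on planar graphs and $n^{1.92}$ on three-dimensional grids. After the same amount of preprocessing, the normal equations of the method of weighting can be solved for any complex weight at nearly the cost of a block triangular solve.

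## 1. Introduction

Let $A\in C^{m\times n}$ and $B\in C^{p\times n}$ be sparse matrices with no common null vector. We are concerned with the constrained problem

$$\text{(LSE)}\qquad \min_{Bx=d}\|Ax-b\|$$

and with the weighted problems that approximate it,

$$\min_x\ \|Ax-b\|^2+\mu^2\|Bx-d\|^2. \tag{1.1}$$

All of them are diagonalized by the generalized singular value decomposition (GSVD). In thin form, this is a basis $x_1,\dots,x_n$ such that

$$Ax_i=c_iu_i,\qquad Bx_i=s_iv_i,\qquad c_i^2+s_i^2=1,\qquad c_i,s_i\ge0, \tag{1.2}$$

where $\{u_i:c_i>0\}$ and $\{v_i:s_i>0\}$ are orthonormal sets.

Van Loan [17] showed that the ratios $c_i/s_i$ determine how large $\mu$ must be and how quickly extrapolation and iterative improvement converge. He recommended the GSVD itself for ill-conditioned problems. For large sparse problems he turned to (1.1), and he asked how the George-Heath method [8] could avoid a new factorization for each weight. This leaves a basic question open. What does it cost to compute, for a sparse pair, the decomposition that settles every weight at once?

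Existing methods suggest that the answer on a two-dimensional mesh is at least $n^2$, even for the eigenvalues of a single Hermitian matrix. That is the cost of $n$ Lanczos steps. Spectrum slicing [3] uses factorizations for each eigenvalue. Reif [14] obtains the characteristic polynomial by nested dissection, with at least quadratic work. Multilevel substructuring [4] follows the same dissection but discards most of the modes. The best bounds known to us come from divide and conquer [6, 10]. The algorithms of Vogel, Xia, Cauley and Balakrishnan [18] and of Ou and Xia [13] handle Hermitian matrices of off-diagonal rank $w$ in $O(w^2n\log^2n)$ operations. This is again quadratic when $w\approx\sqrt n$.

We show that the quadratic bound can be broken, and for the whole GSVD. Given a dissection with separators of size at most $w$, we compute all the pairs $(c_i,s_i)$ and a product form of $X=[x_1,\dots,x_n]$ in about $(m+p)w^{\omega-1}$ bit operations. No gaps between the generalized singular values are required. The accuracy and the condition number of the stacked matrix enter the cost only through logarithms. When $m+p=O(n)$ the costs are as follows, with logarithmic factors omitted:

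| Structure | Separators | $\omega=3$ | $\omega=2.81$ (Strassen) | $\omega=2.372$ (see [1]) |
|---|---|---|---|---|
| band | $w$ | $nw^2$ | $nw^{1.81}$ | $nw^{1.38}$ |
| planar graph | $O(n^{1/2})$ | $n^2$ | $n^{1.91}$ | $n^{1.69}$ |
| 3-D grid | $O(n^{2/3})$ | $n^{2.34}$ | $n^{2.21}$ | $n^{1.92}$ |

For a band pair this matches the cost of one Cholesky factorization with the same multiplication algorithm. Some implicit form of $X$ is unavoidable, since $X$ has $n^2$ entries. The results are asymptotic, and the word length is polylogarithmic rather than fixed.

The outer recursion is a block version of the arrowhead method of Borges and Gragg [5]. Each separator modifies a diagonal matrix by a matrix of rank $O(w)$. In [13, 18] such a modification is absorbed one rank at a time. We absorb all of it at once, by bisecting the spectrum. To find the eigenvalues in one half, we replace the diagonal entries of the other half by a few Ritz values. The result is again a diagonal matrix plus a term *of the same rank*, so bisection can continue until only small dense problems remain. The compression rests on the far field expansions of the multipole method [9]. A different use of spectral bisection for band matrices appears in [16].

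The main theorem is stated in Section 2. Section 3 treats the low rank modification, and Section 4 completes the proof. In Section 5 we return to Van Loan's question about refactoring. Some open problems close the paper.

## 2. A GSVD in Product Form

All unmarked norms are 2-norms, and an isometry is a matrix with orthonormal columns. We put $K=A^*A$ and $M=A^*A+B^*B$, and assume that the data are scaled so that

$$\kappa^{-2}I\le M\le I \tag{2.1}$$

for a known $\kappa\ge1$.

Two columns are *adjacent* if some row of $A$ or $B$ has nonzeros in both. A *dissection of width* $w$ is a binary tree whose nodes $\nu$ carry sets $I_\nu$ of columns, with the following properties. The root carries all the columns. Each $I_\nu$ is the disjoint union of a separator $S_\nu$, with $|S_\nu|\le w$, and the sets of its children. Each child has at most $\frac23|I_\nu|$ columns, and no column of one child is adjacent to a column of the other. The height $h$ of the tree is $O(\log n)$.

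Planar graphs have dissections of width $O(n^{1/2})$, and well shaped three-dimensional meshes have dissections of width $O(n^{2/3})$ [11, 12]. Width $w$ is also attainable whenever some ordering gives a symbolic George-Heath factor with at most $w$ nonzeros per row, because the treewidth is then less than $w$.

We count bit operations. The notation $\tilde O$ hides a fixed power of $\log(2(m+p)\kappa/\varepsilon)$. A number is *short* if its real and imaginary parts are binary fixed point numbers of $\tilde O(1)$ bits. The data and all tolerances are assumed to be short, and computed matrices are rounded to a length determined by the tolerance in force. Fix any $\omega\le3$ that exceeds the exponent of matrix multiplication. We use two known tools.

**(T1)** The product of short matrices of sizes $a\times a'$ and $a'\times k$ can be formed exactly in $\tilde O\big(aa'k/\min(a,a',k)^{3-\omega}\big)$ operations. It suffices to run a stable fast algorithm [7] on square blocks with extra bits, and then round.

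**(T2)** Given a short Hermitian $H$ of order $k$ and a tolerance $\delta$, one can compute a short matrix $\hat Q$ and a short real diagonal $\Lambda$ such that

$$\|\hat Q-Q\|\le\delta,\qquad \|Q^*HQ-\Lambda\|\le\delta$$

for some unitary $Q$. The expected cost is $\tilde O(k^\omega)$.

Tool (T2) is the randomized algorithm of Shah [15, Theorem 4.2], which builds on [2]. Its output can be checked with (T1), and the call repeated if the check fails. We therefore regard it as always correct, and all costs are expected costs. No other step is randomized.

A *thin product of size* $N$ is a product of $\tilde O(1)$ factors, each with $\tilde O(N)$ rows and columns. Each factor is the sum of a 0-1 matrix with $\tilde O(N)$ nonzeros and some dense blocks with short entries. The smaller dimension of each block is $\tilde O(w)$, and the larger dimensions add up to $\tilde O(N)$. By (T1), a thin product or its adjoint can be applied exactly to $k=\tilde O(w)$ short vectors in

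$$\tilde O(Nwk^{\omega-2}) \tag{2.2}$$

operations. The results are short because there are only $\tilde O(1)$ factors.

**Theorem 2.1**

Suppose that (2.1) holds, that a dissection of width $w$ is given, and that $0<\varepsilon<1$. In $\tilde O((m+p)w^{\omega-1})$ operations one can compute short numbers $\lambda_1,\dots,\lambda_n\in[0,1]$ and a nonsingular $X=[x_1,\dots,x_n]$, as a thin product of size $n$, with the following properties. Put $c_i=\sqrt{\lambda_i}$ and $s_i=\sqrt{1-\lambda_i}$.

(a) There are $\Delta A$ and $\Delta B$, of norm at most $\varepsilon$, such that (1.2) holds exactly for the pair $(A+\Delta A,\,B+\Delta B)$.

(b) The isometries $U=[u_i]_{c_i>0}$ and $V=[v_i]_{s_i>0}$ in (a) are within $\varepsilon$ of

$$\hat U=[Ax_i/c_i]_{c_i>0},\qquad \hat V=[Bx_i/s_i]_{s_i>0}.$$

Moreover, $\|X^*MX-I\|\le\varepsilon$.

(c) In a suitable order, the $c_i$ and $s_i$ are within $\varepsilon$ of the corresponding quantities for $(A,B)$.

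The proof is in Section 4. By (2.2), the matrices $X$, $\hat U$, $\hat V$ and their adjoints can be applied to a vector, to any short tolerance, in $\tilde O((m+p)w)$ operations. The expansions of [17] thus become computable for sparse problems.

**Corollary 2.2**

Suppose also that $p\le n$ and that the $p$-th singular value of $B$ exceeds $\varepsilon$. Put $\tilde b=\hat U^*b$ and $\tilde d=\hat V^*d$, with missing components taken as zero, and define

$$y_i(\mu)=\frac{c_i\tilde b_i+\mu^2s_i\tilde d_i}{c_i^2+\mu^2s_i^2}.$$

There are $\Delta b$ and $\Delta d$, with $\|\Delta b\|\le\varepsilon\|b\|$ and $\|\Delta d\|\le\varepsilon\|d\|$, such that $Xy(\mu)$ solves (1.1) for the data $A+\Delta A$, $B+\Delta B$, $b+\Delta b$, $d+\Delta d$ and for every $\mu>0$. The squared norm of its constraint residual is $\sum_{s_i>0}|\tilde d_i-s_iy_i(\mu)|^2$. The limit $Xy(\infty)$ solves (LSE) for the same data.

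*Proof*

Take $\Delta b=U(\hat U-U)^*b$ and $\Delta d=V(\hat V-V)^*d$. Then $U^*(b+\Delta b)=\tilde b$ and $V^*(d+\Delta d)=\tilde d$. Since $B+\Delta B$ has rank $p$, the matrix $V$ is unitary. The substitution $x=Xy$ now separates each problem into $n$ scalar problems, whose solutions are as stated. □

## 3. Diagonalizing a Low Rank Modification

Throughout this section

$$H=D+ZJZ^*$$

has order $N$, where $D$ is real and diagonal, $J$ is Hermitian, and $Z$ has at most $w$ columns. The data are short. We first compress the entries of $D$ that lie to one side of the eigenvalues of interest.

**Lemma 3.1**

Let $\|D\|\le2$, $\|Z\|\le2$, $\|J\|\le1$ and $0<\delta,\eta\le1$. Partition $D=\mathrm{diag}(D_0,D_1)$, and partition the rows of $Z$ conformally into $Z_0$ and $Z_1$. Suppose that $D_1\ge(\beta+\eta)I$, where $-5\le\beta\le2$. In $\tilde O(Nw^{\omega-1})$ operations one can compute

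$$\hat V=\mathrm{diag}(I,\hat V_1),\qquad H'=\mathrm{diag}(D_0,D_1')+Z'JZ'^*,$$

where $D_1'$ is diagonal, has entries in $[\beta+\eta,2]$, and has order at most $q=\tilde O(w)$. For some isometry $V=\mathrm{diag}(I,V_1)$ we have

$$\|\hat V-V\|\le\delta,\qquad\|Z'-V^*Z\|\le\delta,\qquad\|H'-V^*HV\|\le\delta \tag{3.1}$$

and

$$\|(I-V_1V_1^*)(D_1-\lambda I)^{-1}Z_1\|\le\delta\qquad(-5\le\lambda\le\beta). \tag{3.2}$$

*Proof*

Let $t_j=2^j\eta$ for $j=0,\dots,j_*$, where $j_*$ is the first index with $t_{j_*}\ge7$. Put $r=\lceil\log_2(4/(\delta\eta))\rceil$ and $q=(j_*+1)rw$. If $D_1$ has order at most $q$, take $V=I$. Otherwise, let $Y$ be the block row formed from the matrices

$$t_j^k\,\big(D_1+(t_j-\beta)I\big)^{-k}Z_1,\qquad 0\le j\le j_*,\quad1\le k\le r.$$

Each has norm at most 2, and $Y$ has at most $q$ columns.

Given $\lambda\in[-5,\beta]$, put $t=\beta-\lambda$ and let $j$ be the first index with $t\le t_j$. For every $e\ge\eta$ the ratio $\theta=(t_j-t)/(e+t_j)$ lies in $[0,\frac12]$, and

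$$\frac1{e+t}=\sum_{k=1}^r\frac{(t_j-t)^{k-1}}{t_j^k}\left(\frac{t_j}{e+t_j}\right)^k+\frac{\theta^r}{e+t}.$$

The coefficients in the sum do not depend on $e$ and are at most $1/\eta$. Apply this identity to the entries $e$ of $D_1-\beta I$. It shows that (3.2) holds for any isometry $V_1$ with

$$\|(I-V_1V_1^*)Y\|\le2\delta_1,\qquad\delta_1=\delta\eta/(4r), \tag{3.3}$$

since the left side of (3.2) is then at most $2r\delta_1/\eta+2^{1-r}/\eta\le\delta$.

To find such an isometry, compute $\hat Y$ within $\delta_1$ of $Y$. Apply (T2) to $\hat Y^*\hat Y$ with a tolerance $\delta_2\le\delta_1^2/4$. Split $Q=[Q_1,Q_2]$ so that $Q_1$ corresponds to the part $\Lambda_1$ of $\Lambda$ with entries at least $\delta_1^2/2$. Then $\|\hat YQ_2\|\le\delta_1$, and the Gram matrix of $\hat YQ_1\Lambda_1^{-1/2}$ is within $2\delta_2/\delta_1^2$ of $I$. The polar factor $W$ of $\hat YQ_1\Lambda_1^{-1/2}$ is therefore an isometry that satisfies (3.3). We approximate it by $\hat W$, the rounded value of $\hat Y\hat Q_1\Lambda_1^{-1/2}$.

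Next apply (T2), with tolerance $\delta_2$, to $\hat W^*D_1\hat W$, obtaining $\hat Q'$ and $\Lambda'$. Put $V_1=WQ'$, which has the same range as $W$. Compute $\hat V_1\approx\hat W\hat Q'$ and $Z'\approx\hat V^*Z$. Obtain $D_1'$ by moving each entry of $\Lambda'$ to the nearest point of $[\beta+\eta,2]$. The diagonal of $V_1^*D_1V_1$ lies in this interval, so the move at most doubles the error in $\Lambda'$.

Each error in (3.1) is at most $\delta_2$ times a fixed polynomial in $q/\delta_1$. Hence a short $\delta_2$ suffices. The work consists of two dense eigenproblems of order at most $q$ and a few products with dimensions at most $N,q,q$. □

The compression preserves approximate eigenvectors in both directions.

**Lemma 3.2**

In the setting of Lemma 3.1, let $-5\le\lambda\le\beta$ and $\Gamma=23/\eta$.

(a) If $\|x\|\le1$ and $\|(H-\lambda I)x\|\le\rho$, then $\|x-VV^*x\|$ and $\|(H'-\lambda I)V^*x\|$ are both at most $\Gamma(\rho+\delta)$.

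(b) If $\|y\|\le1$ and $\|(H'-\lambda I)y\|\le\rho$, then $\|(H-\lambda I)Vy\|\le\Gamma(\rho+\delta)$.

*Proof*

Put $E=D_1-\lambda I$, so that $\eta I\le E\le7I$. Note also that $\|H-\lambda I\|\le11$. For $\|x\|\le1$, partition $x$ and $r=(H-\lambda I)x$ conformally with $D$. The second block row gives

$$E^{-1}r_1=x_1+E^{-1}Z_1(JZ^*x),\qquad\|JZ^*x\|\le2. \tag{3.4}$$

For (a), multiply (3.4) by $I-V_1V_1^*$ and use (3.2). This gives $\|x-VV^*x\|\le\rho/\eta+2\delta$. It follows that

$$\|(H'-\lambda I)V^*x\|\le\delta+\|(H-\lambda I)VV^*x\|\le\delta+\rho+11(\rho/\eta+2\delta),$$

which is at most $\Gamma(\rho+\delta)$.

For (b), take $x=Vy$. By (3.1), both $\|r_0\|$ and $\|V_1^*r_1\|$ are at most $\rho+\delta$. Since $x_1$ lies in the range of $V_1$, (3.2) and (3.4) give

$$E^{-1}r_1=V_1v+e,\qquad\|v\|\le\|r_1\|/\eta,\qquad\|e\|\le2\delta.$$

Consequently

$$\tfrac17\|r_1\|^2\le r_1^*E^{-1}r_1\le\big((\rho+\delta)/\eta+2\delta\big)\|r_1\|.$$

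Thus $\|r_1\|\le21(\rho+\delta)/\eta$, and (b) follows. □

Applying the lemmas to $-H$ gives their mirror images, in which $D_1\le(\beta-\eta)I$ and $\beta\le\lambda\le5$.

**Theorem 3.3**

Let $\|D\|,\|Z\|,\|J\|\le1$ and $0<\xi\le1$. In $\tilde O(Nw^{\omega-1})$ operations one can compute a real diagonal $\Lambda$ and an $N\times N$ matrix $\hat F$, as a thin product of size $N$ with $O(\log 2N)$ factors, such that

$$\|\hat F^*\hat F-I\|\le\xi,\qquad\|\hat F^*H\hat F-\Lambda\|\le\xi.$$

*Proof*

If $N<2w$, use (T2). Otherwise let $\eta$ be a power of two in $[\xi/(32N),\,\xi/(16N)]$. Sort the entries of $D$ increasingly and add $4i\eta$ to the $i$-th. This changes $H$ by at most $\xi/4$ and makes consecutive entries differ by at least $4\eta$. Until the last step of the proof, $H$ denotes the changed matrix, so $\|H\|\le3$.

Divide the entries into $2^t$ consecutive groups, each of size between $w$ and $2w$. Let $\sigma_j$ be the midpoint of the gap after group $j$, with $\sigma_0=-4$ and $\sigma_{2^t}=4$. Define

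$$g=\eta/(3N),\qquad\rho=(2\Gamma)^t\delta,$$

and choose $\delta$ so that $N\rho/g$ is a sufficiently small absolute multiple of $\xi$. We can take $\log(1/\delta)=O(\log N\,\log(N/\xi))$, so $\delta$ is short.

*The bisection.* Arrange the groups as the leaves of a complete binary tree. The node that covers groups $j+1,\dots,j'$ has the *window* $[\sigma_j-\eta,\,\sigma_{j'}+\eta]$. It holds a matrix

$$\mathrm{diag}(D^L,D^C,D^R)+\tilde ZJ\tilde Z^*.$$

Here $D^C$ consists of the entries in its groups. The diagonal matrices $D^L$ and $D^R$ have order at most $q$ and satisfy

$$-2I\le D^L\le(\sigma_j-2\eta)I,\qquad(\sigma_{j'}+2\eta)I\le D^R\le2I.$$

The root holds $H$.

Suppose that a node is divided at $\sigma_k$. Its left child is obtained from Lemma 3.1 with $\beta=\sigma_k+\eta$, taking for $D_1$ the right half of $D^C$ together with $D^R$. The right child is obtained from the mirror image. These steps preserve the stated form. The norm of $\tilde Z$ grows by at most $\delta$ per level and so remains below 2. Lemma 3.2 applies to each step for every $\lambda$ in the window of the child.

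Leaf $j$ holds a matrix $H_j$ of order at most $\min(N,\,2w+2q)$. Apply (T2) to it with tolerance $\delta$, obtaining $\hat Q_j$ and $\Lambda_j$. The entries of $\Lambda_j$ lie in $[-4,4]$, because $\|H_j\|\le3+t\delta$.

For $0<j<2^t$, choose $\tau_j\in[\sigma_j-\eta,\,\sigma_j+\eta]$ at distance at least $g$ from all entries of $\Lambda_j$ and $\Lambda_{j+1}$. These entries cut the interval into at most $2N+1$ pieces, so the midpoint of the longest piece will do. Put $\tau_0=-\infty$ and $\tau_{2^t}=+\infty$.

From leaf $j$ we keep the eigenvalues in $(\tau_{j-1},\tau_j)$, all of which lie in its window. Let $W_j$ be the product of the isometries $V$ on the path to that leaf. With each kept eigenvalue we associate the corresponding column of $W_jQ_j$. Collect the kept eigenvalues in $\Lambda$ and their vectors in $F$.

*The kept vectors are nearly orthonormal eigenvectors.* A kept pair has residual at most $\delta$ with respect to $H_j$. Using Lemma 3.2(b) $t$ times, we find that each kept pair $(\lambda,f)$ satisfies $\|(H-\lambda I)f\|\le\rho$. Vectors from the same leaf are orthonormal. If $(\lambda,f)$ and $(\lambda',f')$ come from different leaves, then

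$$|\lambda-\lambda'|\ge2g,\qquad|\lambda-\lambda'|\,|f^*f'|\le2\rho,$$

so $|f^*f'|\le\rho/g$. Since $N\rho/g<1$, any $N+1$ of these vectors would be independent. Hence at most $N$ are kept.

*No eigenvector is missed.* Let $Hx=\lambda x$ with $\|x\|=1$, and choose $j$ with $\tau_{j-1}\le\lambda\le\tau_j$. Put $y=W_j^*x$. Using Lemma 3.2(a) along the path to leaf $j$ gives

$$\|(H_j-\lambda I)y\|\le\rho,\qquad\|x-W_jy\|\le\sum_{k=1}^t(2\Gamma)^k\delta\le2\rho.$$

Thus $\|(\Lambda_j-\lambda I)Q_j^*y\|\le2\rho$. The discarded entries of $\Lambda_j$ are at distance at least $g$ from $\lambda$. The corresponding part of $Q_j^*y$ therefore has norm at most $2\rho/g$, and $x$ is within $4\rho/g$ of the range of $F$.

A unit vector orthogonal to this range would have inner product at most $4\rho/g$ in modulus with each of $N$ orthonormal eigenvectors. That is impossible, since $16N\rho^2/g^2<1$. Hence exactly $N$ vectors are kept, and

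$$\|F^*F-I\|\le N\rho/g,\qquad\|HF-F\Lambda\|\le\sqrt N\rho. \tag{3.5}$$

*The computed matrix.* Define $\hat F$ in the same way as $F$, but from the matrices $\hat V$ and $\hat Q_j$. Each column changes by at most $(1+\delta)^{t+1}-1\le2\rho$. By (3.5), both $\|\hat F^*\hat F-I\|$ and $\|\hat F^*H\hat F-\Lambda\|$ are $O(N\rho/g)$, and so at most $\xi/2$. Restoring the original $H$ adds at most $\|\hat F\|^2\xi/4\le\xi/2$ to the second quantity.

Each level of the tree has at most $N/w$ nodes, whose orders add up to at most $N+2qN/w=\tilde O(N)$. The compressions on one level therefore cost $\tilde O(Nw^{\omega-1})$, and so do the leaf problems. The matrix $\hat F$ is the product of the sorting permutation, one block diagonal factor for each level, and the block diagonal matrix of kept columns of the $\hat Q_j$. In the factor for a level, each node contributes the block $[\hat V_{\rm left},\hat V_{\rm right}]$. This is a thin product of size $N$. □

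## 4. A Dissection Procedure

In this section $K$ and $M$ may be any short Hermitian matrices such that

$$\kappa^{-2}I\le M\le I,\qquad0\le K\le M, \tag{4.1}$$

and such that both vanish between the two children of every node of the dissection. A *$\xi$-diagonalization* at node $\nu$ is a square matrix $X$, together with a diagonal $\Lambda$ with entries in $[0,1]$, such that

$$\|X^*M_\nu X-I\|\le\xi,\qquad\|X^*K_\nu X-\Lambda\|\le\xi.$$

Here $K_\nu$ and $M_\nu$ are the principal submatrices on $I_\nu$. They inherit (4.1).

**Lemma 4.1**

Let $\xi\le1/(250\kappa^2)$, and suppose that $\xi$-diagonalizations at the children of $\nu$ are given as thin products. Then a $250\kappa^2\xi$-diagonalization at $\nu$ can be computed in $\tilde O(|I_\nu|w^{\omega-1})$ operations. It is obtained by appending $O(\log 2n)$ factors.

*Proof*

Write $S=S_\nu$ and $I'=I_\nu\setminus S$. Let $Y$ and $\Lambda'$ be the direct sums of the given matrices; at a leaf they are empty. Put $Y_+=\mathrm{diag}(Y,I)$. Using (2.2), form $Y^*M_{I'S}$ and $Y^*K_{I'S}$, and round them to matrices $M_c$ and $K_c$ with errors at most $\xi$. Then

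$$\tilde M=\begin{bmatrix}I&M_c\\M_c^*&M_{SS}\end{bmatrix},\qquad\tilde K=\begin{bmatrix}\Lambda'&K_c\\K_c^*&K_{SS}\end{bmatrix}$$

are within $2\xi$ of $Y_+^*M_\nu Y_+$ and $Y_+^*K_\nu Y_+$ respectively. The Cauchy-Schwarz inequality gives $\|M_c\|\le\sqrt{1+\xi}+\xi\le2$.

Let $\Sigma=M_{SS}-M_c^*M_c$. For a unit vector $v$, put $u=\begin{bmatrix}-M_cv\\v\end{bmatrix}$. Then $\|u\|^2\le5$ and $\|Y_+u\|\ge1$, so

$$v^*\Sigma v=u^*\tilde Mu\ge\kappa^{-2}-10\xi\ge\tfrac12\kappa^{-2}.$$

By applying (T2) to $\Sigma$ and scaling the eigenvectors, we obtain $G$ with $\|G^*\Sigma G-I\|\le\xi$. It satisfies $\|G\|\le2\kappa$. Define

$$T=\begin{bmatrix}I&-M_cG\\0&G\end{bmatrix},\qquad\|T\|\le1+2\sqrt5\,\kappa\le6\kappa.$$

Then $T^*\tilde MT=\mathrm{diag}(I,G^*\Sigma G)$, and

$$H=T^*\tilde KT=\begin{bmatrix}\Lambda'&C_1\\C_1^*&C_2\end{bmatrix},$$

where

$$C_1=(K_c-\Lambda'M_c)G,\qquad C_2=G^*(K_{SS}-K_c^*M_c-M_c^*K_c+M_c^*\Lambda'M_c)G.$$

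With $X_0=Y_+T$ we have

$$\|X_0^*M_\nu X_0-I\|\le73\kappa^2\xi,\qquad\|X_0^*K_\nu X_0-H\|\le72\kappa^2\xi. \tag{4.2}$$

Since $0\le K_\nu\le M_\nu$, this implies $\|H\|\le2$. Moreover $H=D+ZJZ^*$, with

$$D=\mathrm{diag}(\Lambda',0),\qquad Z=\mathrm{diag}(C_1,I),\qquad J=\begin{bmatrix}0&I\\I&C_2\end{bmatrix}.$$

The matrix $Z$ has at most $2w$ columns, $\|Z\|\le2$, and $\|J\|\le3$. Apply Theorem 3.3 to $D/16$, $Z/2$ and $J/4$ with tolerance $\xi/16$. After rescaling we have $\hat F$ and $\Lambda$ with $\|\hat F^*\hat F-I\|\le\xi$ and $\|\hat F^*H\hat F-\Lambda\|\le\xi$.

Put $X=X_0\hat F$. By (4.2), both $\|X^*M_\nu X-I\|$ and $\|X^*K_\nu X-\Lambda\|$ are at most $75\kappa^2\xi$. The diagonal entries of $X^*K_\nu X$ lie in $[0,\,1+75\kappa^2\xi]$. Moving the entries of $\Lambda$ into $[0,1]$ therefore raises the second bound to at most $225\kappa^2\xi$. The cost follows from (T1), (T2), (2.2) and Theorem 3.3. □

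**Theorem 4.2**

Under (4.1), with a dissection of width $w$ and $0<\xi\le1$, one can compute $\xi$-diagonalizations at all nodes in a total of $\tilde O(nw^{\omega-1})$ operations. The matrix at node $\nu$ is a thin product of size $|I_\nu|$.

*Proof*

Work upward from the leaves with Lemma 4.1, requiring accuracy $\xi/(250\kappa^2)^k$ at depth $k$. These tolerances are short because $k=O(\log n)$. The stored entries do not lengthen from level to level, because $M_c$ and $K_c$ are rounded.

There are $O(\log^2 2n)$ factors along any path. Each factor at node $\nu$ is a direct sum of identity matrices and of factors created at disjoint nodes within its subtree, so its size is $\tilde O(|I_\nu|)$ with a fixed logarithmic exponent. Finally, the sets $I_\nu$ at any one depth are disjoint, so each depth costs $\tilde O(nw^{\omega-1})$. □

Any Hermitian $H$ with $\|H\|\le1$ is covered by taking $K=(H+I)/2$ and $M=I$. In particular, all eigenvalues of such a matrix on a planar graph can be found to within $\varepsilon$ in $\tilde O(n^{1.69})$ bit operations.

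*Proof of Theorem 2.1*

We first form $K$ and $M$. Prune the dissection at the highest nodes with $|I_\nu|\le w$. Fewer than $n/w$ nodes at any depth have $|I_\nu|>w$, so the pruned tree has $\tilde O(n/w)$ leaves. The nonzeros of any row lie along one path from the root to a leaf, and each such path involves at most $(h+1)w$ columns. Group the rows by path. A group of $k$ rows contributes a Gram matrix that costs $\tilde O((k+w)w^{\omega-1})$. The total is $\tilde O((m+p)w^{\omega-1})$, since $n\le m+p$.

Let $\theta$ be a power of two in $[\varepsilon/20,\,\varepsilon/10]$. Apply Theorem 4.2 with $\xi=\theta^4$, obtaining $X$ and $\tilde\Lambda$ at the root. Then $X^*X\ge X^*MX\ge(1-\xi)I$, so $\|X^{-1}\|\le2$. Also

$$\|(AX)^*(AX)-\tilde\Lambda\|\le\xi,\qquad\|(BX)^*(BX)-(I-\tilde\Lambda)\|\le2\xi. \tag{4.3}$$

Define $\lambda_i=0$ if $\tilde\lambda_i<\theta^2$, $\lambda_i=1$ if $\tilde\lambda_i>1-\theta^2$, and $\lambda_i=\tilde\lambda_i$ otherwise. Every nonzero $c_i$ or $s_i$ is then at least $\theta$, and (4.3) gives

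$$\|\hat U^*\hat U-I\|\le\theta^2+2\xi/\theta^2=3\theta^2.$$

Let $U$ be the polar factor of $\hat U$, so that $\|U-\hat U\|\le3\theta^2$. By (4.3), the columns of $AX$ for which $c_i=0$ form a matrix of norm at most $2\theta$. Hence, with $c_iu_i=0$ when $c_i=0$,

$$\Delta A=\big([c_1u_1,\dots,c_nu_n]-AX\big)X^{-1}$$

has norm at most $2(3\theta^2+2\theta)\le\varepsilon$. The same argument applies to $B$. This proves (a) and (b).

The exact values $c_i^2$ for $(A,B)$ are the eigenvalues of the pencil $(X^*KX,\,X^*MX)$. Its Rayleigh quotient differs from that of $\tilde\Lambda$ by at most $2\xi/(1-\xi)$. By the minimax theorem, these values are within $2\theta^2$ of the suitably ordered $\lambda_i$. Taking square roots gives (c). □

## 5. Changing the Weight Without Refactoring

A product with $X$ costs $\tilde O(nw)$, which on a mesh is more than the cost of a triangular solve. We now show that the diagonalizations of Theorem 4.2 also provide a block triangular factorization for every weight.

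Let $\partial_\nu$ be the set of columns outside $I_\nu$ that are adjacent to $I_\nu$. They lie in the separators of ancestors, so $|\partial_\nu|\le hw$. The George-Heath factor for this dissection, stored in dense blocks, occupies

$$\phi=\sum_\nu|S_\nu|\,(|S_\nu|+|\partial_\nu|)$$

locations.

Suppose that the graph has bounded degree and that $|S_\nu|=O(|I_\nu|^\gamma)$ with $\gamma>0$. An edge from $S_\nu$ into the subtree below contributes to the sets $\partial$ only along one path, and the separator sizes on that path add up to $O(|I_\nu|^\gamma)$. Hence $\phi=O(\sum_\nu|I_\nu|^{2\gamma})$. This is $O(n\log n)$ for $\gamma=1/2$ and $O(n^{4/3})$ for $\gamma=2/3$.

**Theorem 5.1**

Under the hypotheses of Theorem 2.1, a table with the following property can be built in $\tilde O((m+p)w^{\omega-1})$ operations. Given any short $\mu\in C$ and any short vector $f$, one can compute in $\tilde O(\phi)$ operations a vector $\hat x$ such that

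$$\|(A^*A+\mu^2B^*B)\hat x-f\|\le\varepsilon(1+|\mu|^2)\|\hat x\|.$$

*Proof*

Write $A^*A+\mu^2B^*B=(1+|\mu|^2)(\alpha K+\beta M)$, where $|\alpha|,|\beta|\le1$. Let $\eta$ be a power of two in $[\varepsilon/10,\,\varepsilon/5]$. Choose short numbers $\alpha'$ and $z$ with

$$|\alpha'-\alpha|\le2\eta,\qquad\eta\le|\alpha'|\le1,\qquad|z+\beta/\alpha'|\le2\eta,\qquad|\mathrm{Im}\,z|\ge\eta.$$

Put $P=K-zM$. Then $\alpha'P$ is within $4\eta$ of $\alpha K+\beta M$, and $\|P\|\le4/\eta$. It therefore suffices to solve a system with matrix $P$ to relative error $\eta^2/8$. Below, "bounded" means bounded by a fixed polynomial in $n\kappa/\eta$.

Since $|\mathrm{Im}\,v^*Pv|\ge\eta\kappa^{-2}\|v\|^2$, every principal submatrix of $P$ has a bounded inverse. Block elimination of the separators, with children before parents, gives $P=LDR$. Here $L$ and $R$ are unit block triangular and $D$ is block diagonal. Writing $I$, $S$, $\partial$ for the sets at a node, the blocks are

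$$D_{SS}^{-1}=(P_{II}^{-1})_{SS},\qquad L_{\partial S}=P_{\partial I}(P_{II}^{-1})_{IS},\qquad R_{S\partial}=(P_{II}^{-1})_{SI}P_{I\partial}. \tag{5.1}$$

These formulas follow from block inversion of $P_{II}$, since eliminations in subtrees disjoint from $I$ do not affect the rows and columns $S$.

By (5.1), the matrices $L$, $R$ and $D^{-1}$ are bounded. So is $D$, whose blocks are Schur complements. So are $L^{-1}=DRP^{-1}$ and $R^{-1}=P^{-1}LD$. Consequently, errors of size $\theta$ in the blocks (5.1), and rounding errors of size $\theta\|f\|$ in each step of the two substitutions, cause a relative error that is at most a bounded multiple of $\theta$, once $\theta$ is small enough. A short $\theta$ suffices. It remains to apply each block to a vector, with this accuracy, in $\tilde O(|S|(|S|+|\partial|))$ operations.

Let $(X,\Lambda)$ be the $\xi$-diagonalization at the node. Then

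$$\|X^*P_{II}X-(\Lambda-zI)\|\le(1+|z|)\xi,\qquad\|X\|\le2\kappa.$$

For a suitable short $\xi$, we may therefore replace $P_{II}^{-1}$ by $X(\Lambda-zI)^{-1}X^*$. Let $\Psi$ consist of the rows $S$ of $X$, and let $\Phi$ be any of $\Psi$, $K_{\partial I}X$ and $M_{\partial I}X$. By (2.2) these matrices can be stored in advance at cost $\tilde O(|I|w^{\omega-1})$. Each block in (5.1) is a combination, with coefficients $1$ and $-z$, of sums

$$\sum_i\frac{\varphi_i\psi_i^*}{\lambda_i-z}\qquad\text{or}\qquad\sum_i\frac{\psi_i\varphi_i^*}{\lambda_i-z}, \tag{5.2}$$

where $\varphi_i$ and $\psi_i$ are the columns of $\Phi$ and $\Psi$.

Consider the dyadic subintervals of $[0,1]$ of length at least $\eta$, with each level forming a partition. For every such interval that contains more than $|S|$ of the $\lambda_i$, store the moments

$$\sum_{\lambda_i\ \text{in the interval}}\left(\frac{\lambda_i-\zeta}{\ell}\right)^k\varphi_i\psi_i^*,\qquad0\le k<r,$$

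where $\zeta$ is the center and $\ell$ the length. Each $\lambda_i$ belongs to $O(\log(1/\eta))$ intervals. For $r=\tilde O(1)$, (T1) shows that the moments cost $\tilde O(|I|w^{\omega-1})$. Summing over the nodes gives the preprocessing bound.

Given $z$, start from $[0,1]$ and bisect any interval whose length exceeds its distance from $z$. At most four intervals of each length are bisected, and none of length $\eta$. This partitions $[0,1]$ into $O(\log(1/\eta))$ intervals. On each of them the series

$$\frac1{\lambda-z}=\sum_{k\ge0}\frac{(-\ell)^k}{(\zeta-z)^{k+1}}\left(\frac{\lambda-\zeta}{\ell}\right)^k$$

converges with ratio at most $1/2$, so $r=\tilde O(1)$ terms suffice. If the interval has stored moments, we apply them or their adjoints to the vector. If not, we apply its at most $|S|$ terms of (5.2) directly. In both cases the cost is $\tilde O(|S|(|S|+|\partial|))$. □

On a planar graph of bounded degree, each new weight thus costs $\tilde O(n)$ even with classical multiplication, against $n^{3/2}$ for a new classical factorization.

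For real weights alone a cheaper table is possible, because a factorization at one weight preconditions all weights within a factor of two. That argument fails near the imaginary axis, where the matrix is indefinite and is singular at $\mu=\pm\sqrt{-1}\,c_i/s_i$. Theorem 5.1 covers these weights too, so it applies to inverse iteration and to frequency sweeps.

## 6. Conclusions

For pairs of full column rank with small separators, the GSVD can be computed in product form with a small backward error in less than quadratic time. We have not implemented the method, and several questions remain.

(i) Our bounds allow errors to grow by a polynomial factor at each level of both recursions. Can the computation be arranged to be backward stable in ordinary working precision?

(ii) The perturbations in Theorem 2.1 are small in norm but dense. Can they be made small row by row at the same cost, whatever the scaling of the rows?

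(iii) With $\omega=3$, Theorem 2.1 is quadratic on planar graphs. The top separator alone produces about $\sqrt n$ dense eigenproblems of order about $\sqrt n$, although all of them derive from $O(n)$ numbers. Can they share enough work to give a subquadratic bound with classical multiplication?
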